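# Exact minimax asymptotics for unlabeled discrete distributions under KL loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $m$ points cannot be estimated consistently in KL loss from $N$ samples if $c=N/m$ stays bounded, although its entropy can. We determine how much of this obstruction remains when the estimate may be relabeled before it is scored. Let $D=m/(1+\sqrt c)$. Whenever $m^3/N\to\infty$, the minimax KL risk up to permutation is asymptotic to $\Psi(c\log D)$, where $\Psi$ is the value of a noiseless variational problem. We show that $\Psi(\gamma)\sim\pi^2/(6\gamma)$ as $\gamma\to\infty$, and that $\Psi(\gamma)=\log\log(1/\gamma)-1+o(1)$ as $\gamma\to0$. In particular, for fixed $c$ the risk is asymptotic to $\pi^2/(6c\log m)$. The upper bounds reduce the problem to approximating a truncated logarithm from above by band-limited functions. The explicit lower bounds use priors carried by randomly shifted lattices.

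## Introduction

Paninski (*1*) studied the minimax KL risk for distributions on $m$ bins as a function of $c=N/m$, complementing the fixed-$m$ theory of (*2*). He showed that no estimator is consistent for bounded $c$, and described a risk of about $1/(2c)$ for large $c$ and $\log(1/c)$ for small $c$. He also stressed a contrast: the entropy, which looks much like the KL loss, can be estimated with $c$ bounded (*3*). In fact $N\gg m/\log m$ suffices (*4–6*).

The entropy does not depend on which probability belongs to which bin. We therefore ask how far the bounds of (*1*) improve if the KL loss is given the same invariance. Define
$$L(p,q)=\min_\sigma\sum_{i=1}^m p_i\log\frac{p_i}{q_{\sigma(i)}},\qquad R(N,m)=\inf_{\hat p}\sup_p E_pL(p,\hat p),$$
where $\sigma$ ranges over permutations. In coding terms, the codeword lengths are chosen from the data and are afterwards assigned to the symbols in the best order.

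The closest earlier work concerns $\ell_1$ and related distances. Following (*4, 7*), Han, Jiao and Weissman (*8*) proved that for $N\gtrsim m/\log m$ the sorted $\ell_1$ risk has order $\sqrt{m/(N\log N)}$, plus a term equal to $\min(\sqrt{m/N},N^{-1/3})$ up to factors $N^{\epsilon}$. Likelihood methods are analyzed in (*9, 10*). The bounds of (*8*) do not identify constants, and an $\ell_1$ bound gives no upper bound on KL loss. With no data at all, our problem is minimax coding of a monotone source, solved by Rissanen and Ryabko (*11, 12*).

We find the exact first-order behavior of $R$ whenever $m^3/N\to\infty$. For a probability measure $\mu$ on $[0,\infty)$, let $a_\mu(u)$, $0<u<1$, be the nonincreasing quantile function of $x^2$, and let $\phi_\mu(\xi)=\int\cos(\xi x)\,d\mu$. Write $\mathrm{Ent}(Y)=E(Y\log Y)-EY\log EY$, and put
$$\Psi(\gamma)=\frac1\gamma\sup_\Pi\int_0^1\mathrm{Ent}_{\mu\sim\Pi}\big(a_\mu(u)\big)\,du .\tag{1}$$
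The supremum is over priors $\Pi$ on finitely many measures whose second moments are at most $\gamma$ and whose transforms $\phi_\mu$ agree on $[0,2]$. We prove that, as $m^3/N\to\infty$,
$$R(N,m)\sim\Psi(c\log D),\qquad D=\frac m{1+\sqrt c},$$
and that
$$\Psi(\gamma)\sim\frac{\pi^2}{6\gamma}\quad(\gamma\to\infty),\qquad \Psi(\gamma)=\log\log\frac1\gamma-1+o(1)\quad(\gamma\to0).$$

Throughout, $N\ge1$, $s=\sqrt c$, and $\log_+=\max(\log,0)$. The letter $C$ denotes constants that are absolute unless subscripted. Note that $m^3/N\to\infty$ is equivalent to $D\to\infty$.

## Upper bounds

As in (*1*), we bound the loss through a normalizing sum, and we need approximation from one side only. The function to be approximated is now $\log_+$.

For nonnegative vectors put
$$d(a,q)=\sum_i\Big(a_i\log\frac{a_i}{q_i}-a_i+q_i\Big)\ \le\ \chi(a,q)=\sum_i\frac{(a_i-q_i)^2}{q_i}.$$
By the rearrangement inequality, both quantities are smallest when $a$ and $q$ are ordered alike. So $L(p,q)=d(p^\downarrow,q^\downarrow)$, where $\downarrow$ denotes decreasing rearrangement. This is convex in $q^\downarrow$. Mixing $q$ with a little of the uniform distribution makes the loss bounded and continuous at arbitrarily small cost. The minimax theorem therefore identifies $R$ with the supremum of the Bayes risks of finitely supported priors.

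Fix such a prior. Let $\mathcal B$ be its Bayes risk given independent counts $X_i\sim\mathrm{Poisson}(\lambda_i)$, where $\lambda_i=np_i=\theta_i^2$ and $\theta_i\ge0$. A Poisson sample of total mean at most $N-N^{2/3}$ can be simulated from $N$ observations, except with probability at most $e^{-N^{1/3}/2}$. On that event we report the uniform distribution, at expected cost at most $e^{-N^{1/3}/2}\log m$. We use this reduction only when $N\to\infty$ and $\log m\le\log^2N$, so the cost is always negligible.

If $a$ is a rearrangement of $\lambda$ and $\bar a$ is its posterior mean, the estimator $\bar a/n$ shows that
$$n\mathcal B\le E\,d(a,\bar a).\tag{2}$$

### Reduction to finitely many candidates

It suffices to find a vector that is good for several posterior draws at once.

**Lemma 1.** *Let $a^1,\dots,a^K$ be independent copies of a bounded nonnegative random vector $a$ with mean $\bar a$. Let $q$ be any nonnegative vector depending on the copies, and let $r$ be a fixed positive vector. Then*
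$$E\,d(a,\bar a)\le\frac1K\sum_lE\,d(a^l,q)+K^{-1/2}E\chi(a,r).$$

*Proof.* Let $b$ be the average of the copies. For every $v$,
$$K^{-1}\sum_ld(a^l,v)=K^{-1}\sum_ld(a^l,b)+d(b,v).$$
Comparing $v=\bar a$ with $v=q$, it remains to bound $E\,d(b,\bar a)$. Put $\delta=K^{-1/2}$ and $v=(1-\delta)\bar a+\delta r$. The mean minimizes $E\,d(b,\cdot)$, so
$$E\,d(b,\bar a)\le E\chi(b,v)\le\sum_i\frac{\delta^2\,\mathrm{Var}(a_i)+\delta^2(\bar a_i-r_i)^2}{\delta r_i}=\delta E\chi(a,r).\qquad\square$$

We apply this conditionally on the data. Usually $r$ is a rearrangement of the add-one weights $X_i+1$, for which
$$E\chi(\lambda,X+1)=E\sum_i(1-\lambda_ie^{-\lambda_i})\le m.\tag{3}$$

For $q$ we take a vector whose partial products dominate those of all the candidates. The code of (*11, 12*) has this form, with every monotone distribution as a candidate. A related inequality for ordinary majorization appears in (*13*). Put
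$$U_a(\tau)=\sum_i\log_+(a_i/\tau),\qquad\text{so that}\quad\int_0^\infty U_a(\tau)\,d\tau=\sum_ia_i.$$

**Lemma 2.** *Let $a^1,\dots,a^K$ be nonincreasing nonnegative vectors of the same length, with all entries at least $\tau_0\ge0$. Then $\max_lU_{a^l}=U_q$ for a nonincreasing vector $q$ of that length, and each $a=a^l$ satisfies*
$$\sum_ia_i\log\frac{a_i}{q_i}\le0,\qquad d(a,q)\le\int_{\tau_0}^\infty(U_q-U_a)\,d\tau .$$

*Proof.* Let the length be $m'$. As a function of $\log\tau$, the maximum is convex and piecewise linear, has integer slopes in $[-m',0]$, and eventually vanishes. Its breakpoints, repeated according to the changes in slope and padded with zeros, define $q$.

We have $\sum_{i\le k}\log a_i=\inf_\tau[U_a(\tau)+k\log\tau]$. Hence $S_k=\sum_{i\le k}\log(q_i/a_i)\ge0$ whenever $a_k>0$. With $a_{m'+1}=0$, summation by parts gives
$$\sum_ia_i\log(q_i/a_i)=\sum_{k:\,a_k>0}(a_k-a_{k+1})S_k\ge0 .$$
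This proves both claims if $\tau_0=0$. If $\tau_0>0$, the sum is at least $\tau_0S_{m'}=\int_0^{\tau_0}(U_q-U_a)$. Subtract it from $\sum_i(q_i-a_i)=\int_0^\infty(U_q-U_a)$. $\square$

### Approximation from above

We need majorants of $\log_+(x^2/t^2)$ whose error, integrated over $t$, is controlled at every $x$, including $x=0$. Jensen's formula writes $\log_+$ as an average of functions $\log((x-u)^2+y^2)$. For these we use the extremal construction for Poisson kernels and logarithms (*14, 15*). The integrated error turns out not to depend on $x$.

**Lemma 3.** *For $\Omega\ge1$ and $t>0$ there is an even function*
$$M_t(x)=\log_+(x^2/t^2)+\Delta_t(x)$$
*with Fourier transform supported in $[-\Omega,\Omega]$, such that for all real $x$,*
$$0\le t\Delta_t(x)\le\min\Big\{\frac8\Omega,\ \frac{16}{\Omega^3(t-|x|)^2}\Big\},\tag{4}$$
$$\int_0^\infty\Delta_t(x)\,2t\,dt=\frac{2\pi^2}{3\Omega^2},\tag{5}$$
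$$|\Delta_t(x)-\Delta_t(0)|\le\frac{C_0x^2}{\Omega t^3}\qquad\text{if }t\ge2/\Omega ,\tag{6}$$
*where $C_0$ is an absolute constant.*

*Proof.* Define
$$e(x,y)=\int_{|y|}^\infty\frac{\cos^2(\Omega x/2)}{\cosh^2(\Omega v/2)}\,\frac{2v\,dv}{x^2+v^2},\qquad \Delta_t(x)=\frac1{2\pi}\int_0^{2\pi}e(x-t\cos\varphi,\,t\sin\varphi)\,d\varphi .$$
The Fourier transform of $2v/(x^2+v^2)$ is $2\pi e^{-v|\xi|}$. For $|\xi|>\Omega$, the factor $\cos^2(\Omega x/2)$ multiplies this transform by $\cosh^2(\Omega v/2)$. So in that range $e(\cdot,y)$ has transform $2\pi e^{-|y\xi|}/|\xi|$, which cancels the transform of $\log(x^2+y^2)$. The claim about the spectrum now follows from Jensen's formula,
$$\log t^2+\log_+(x^2/t^2)=\frac1{2\pi}\int_0^{2\pi}\log|x-te^{i\varphi}|^2\,d\varphi .$$

In polar coordinates, the integral in (5) equals
$$\frac1\pi\iint e(u,y)\,du\,dy=\int_0^\infty2v\,\frac{1+e^{-\Omega v}}{\cosh^2(\Omega v/2)}\,dv=\int_0^\infty\frac{8v\,dv}{e^{\Omega v}+1}=\frac{2\pi^2}{3\Omega^2}.$$

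For decreasing $\psi\ge0$, the average of $\psi(t|\sin\varphi|)$ is at most $t^{-1}\int_0^\infty\psi$. Also $\cosh^{-2}(\Omega v/2)\le4e^{-\Omega v}$. On the range of integration,
$$(x-t\cos\varphi)^2+v^2\ge\max\{v^2,(t-|x|)^2\}.$$
These three facts give (4).

If $t\ge2/\Omega$ and $|x|\le1/\Omega$, this denominator is at least $t^2/4\ge\Omega^{-2}$. Differentiating twice under the integral, the same argument gives $|\Delta_t''(x)|\le C/(\Omega t^3)$. Since $\Delta_t$ is even, (6) follows for these $x$.

If $|x|>1/\Omega$, then (4) bounds $\Delta_t(0)$ by $16x^2/(\Omega t^3)$. It also bounds $\Delta_t(x)$ by $Cx^2/(\Omega t^3)$: use the second term of (4) for $|x|\le t/2$, and the first otherwise. $\square$

### Unbiased weights

Band-limited functions of $\theta$ have unbiased estimators. The Bargmann–Fock norm identity (*16*) gives the exponent of their variance. Put $A=e^{(\Omega+2)^2/8}$.

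**Lemma 4.** *Let $X\sim\mathrm{Poisson}(\theta^2)$. For $\omega\ge0$, $\cos(\omega\theta)$ has an unbiased estimator with variance at most $C(1+\omega)e^{\omega^2/4}$. Also $M_t(\theta)$ has an unbiased estimator $g_t(X)$ with*
$$t^2\,\mathrm{Var}\,g_t(X)\le CA^2\big(1+(t-\theta)_+\big)^{-4}.\tag{7}$$

*Proof.* Write an even entire function of exponential type as $f(z^2)$. Define $g$ by $e^zf(z)=\sum_jg(j)z^j/j!$, so that $Eg(X)=f(\theta^2)$. Let $W$ have density $e^{-|w|^2}/\pi$ on $\mathbb C$. Orthogonality of its powers, followed by completion of the square, gives
$$Eg(X)^2=e^{-\theta^2}E\big|e^{\theta W}f(\theta W)\big|^2=E\big|f(\theta^2+\theta W)\big|^2 .$$
Let $Z=\sqrt{\theta^2+\theta W}$ with $\mathrm{Re}\,Z\ge0$. Applying the identity to $f-v$ shows that $\mathrm{Var}\,g(X)\le E|f(Z^2)-v|^2$ for every real $v$.

Since $\theta|W|=|Z-\theta||Z+\theta|$, we have $|Z-\theta|\le|W|$. This product is at least twice the area of the triangle with vertices $Z,\theta,-\theta$, so also $|\mathrm{Im}\,Z|\le|W|/2$. For the cosine, the variance is thus at most $Ee^{\omega|W|}$, which gives the first claim.

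For the second, write $M_t=M_t*k$. Here $\hat k$ is a smooth cutoff, equal to one near $[-\Omega,\Omega]$ and supported in $[-\Omega-1,\Omega+1]$, chosen so that
$$|k(z)|\le C\Omega\, e^{(\Omega+1)|\mathrm{Im}\,z|}(1+|z|)^{-5}.$$
Take $v=\log_+(\theta^2/t^2)$. The difference $\log_+(x^2/t^2)-v$ is at most $2|x-\theta|/t$ in absolute value, and it vanishes if $|x-\theta|<t-\theta$. Together with (4), this gives
$$t|M_t(x)-v|\le C(1+|x-\theta|)^3\big(1+(t-\theta)_+\big)^{-2}.$$
Convolving with $k$ yields
$$t|M_t(Z)-v|\le C\Omega\,e^{(\Omega+1)|W|/2}(1+|W|)^3\big(1+(t-\theta)_+\big)^{-2}.$$
Square and take expectations. $\square$

For a set $I$ of bins, let $F_I(t)=\big|\sum_{i\in I}(g_t(X_i)-M_t(\theta_i))\big|$. We omit $I$ when all bins are used. For $n\ge2$ and every $m$,
$$E\int_0^\infty F(t)\,2t\,dt\le CA\sqrt n\,\log n.\tag{8}$$
To see this, note that for $\theta\le1$ a comparison of Poisson probabilities gives
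$$E_\theta(g(X)-g(0))^2\le e\theta^2E_1(g(X)-g(0))^2\le C\theta^2\,\mathrm{Var}_1\,g(X).$$
So a factor $\min(1,\theta^2)$ may be inserted in (7). Summing over bins, $t^2EF(t)^2$ is at most $CA^2n/(1+t)^2$ for all $t$, and at most $CA^2n/t^4$ for $t\ge2\sqrt n$. Integrating the square root proves (8).

Now draw $\theta^1,\dots,\theta^K$ independently from the posterior. Each draw has the same joint law with the data as $\theta$ has. Define $F_I^l$ from $\theta^l$, and let $a^l$ list $((\theta_i^l)^2)_{i\in I}$ in decreasing order. For every $j$, the triangle inequality gives
$$\max_l\sum_{i\in I}M_t(\theta_i^l)\le\sum_{i\in I}M_t(\theta_i^j)+\sum_lF_I^l(t).\tag{9}$$
Consequently,
$$\max_lU_{a^l}(t^2)-U_{a^j}(t^2)\le\sum_{i\in I}\Delta_t(\theta_i^j)+\sum_lF_I^l(t).\tag{10}$$

### Localization

For large $c$, the bound (8) is too crude. As in (*8*), we group the bins by means of a preliminary sample.

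**Lemma 5.** *Let $0<\epsilon<1$ and $n\le N$, and suppose independent counts $X_i'\sim\mathrm{Poisson}(\epsilon\lambda_i)$ are also observed. For all $\Omega\ge1$ and $K\ge1$, the Bayes risk satisfies*
$$\frac nm\,\mathcal B\le\frac{2\pi^2}{3\Omega^2}+K^{-1/2}+C_\epsilon K^2A\,D^{-1/2+\epsilon/4}.$$

*Proof.* Put bin $i$ in group $b(i)=\lfloor\sqrt{X_i'/\epsilon}\rfloor$. Every moment of $\zeta_i=|\theta_i-b(i)|$ is bounded uniformly in $\theta_i$, by a constant depending on $\epsilon$ and on the order.

Obtain $a$ and $r$ by sorting $\lambda$ and $X+1$ within groups. Use (2), (3) and Lemma 1, constructing $q$ in each group by Lemma 2. By (5) and (10),
$$n\mathcal B\le\frac{2\pi^2m}{3\Omega^2}+\frac m{\sqrt K}+\sum_{b,l}E\int_{t_b}^\infty F_b^l(t)\,2t\,dt .$$
Here $b$ runs over the nonempty groups, and $t_b$ is the least $\theta_i^l$ in group $b$ among all the draws.

Let $V_b=\sum_{i:\,b(i)=b}E[(1+\zeta_i)^{4/\epsilon}\mid X']$. Markov's inequality and (7) give
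$$P(t_b\le t\mid X')\le\frac{KV_b}{(1+(b-t)_+)^{4/\epsilon}},\qquad t^2E[F_b^l(t)^2\mid X']\le\frac{CA^2V_b}{(1+(t-b)_+)^4}.$$
Apply Cauchy–Schwarz at each $t$, bounding the probability by one where that is smaller. The conditional expectation of each integral is then at most $CAV_b^{1/2}(KV_b)^{\epsilon/4}$.

Put $\beta=1/2+\epsilon/4$ and $w_b=1+b^2/(1+s)^2$. Since $\sum_i\theta_i^2\le ms^2$, we have $\sum_bw_bEV_b\le C_\epsilon m$. Also $\sum_bw_b^{-\beta/(1-\beta)}\le C(1+s)$. By the inequalities of Jensen and Hölder,
$$\sum_bEV_b^\beta\le C_\epsilon m^\beta(1+s)^{1-\beta}=C_\epsilon mD^{\beta-1}.\qquad\square$$

## Lower bounds

We use priors on the Poisson intensities $\theta_i^2$, and set $\Lambda=\sum_i\theta_i^2$ and $p_i=\theta_i^2/\Lambda$. If the total count $S$ is at least $N$, then $N$ observations selected at random without replacement form an i.i.d. sample from $p$. Apply any estimator $\hat p$ to them, and report the uniform distribution if $S<N$. The result is a randomized function $q$ of the counts, and
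$$\sup_pE_pL(p,\hat p)\ge E\big[L(p,q)\,1\{S\ge N\}\big].\tag{11}$$

### Priors that the data cannot distinguish

As in deconvolution (*17*), we compare mixing measures that differ only at high frequencies. This plays the role of moment matching in (*5, 8*). Let $f_j(x)=e^{-x^2}x^{2j}/j!$, and let $\varpi$ be the probability density proportional to $(1+|x|)^{-6}$.

**Lemma 6.** *Let $\Omega\ge2$ and $y=(\Omega-1)/4$. Let $\nu_1,\dots,\nu_J$ be probability measures on $\mathbb R$ whose Fourier transforms agree on $[-\Omega,\Omega]$. Then*
$$\sum_j\Big|\int f_j\,d(\nu_l-\nu_1)\Big|\le Ce^{-(\Omega-2)^2/8}.\tag{12}$$
*Define the masked version of $\nu_l$ as follows. With probability $1-\Omega^{-6}$, take $\theta=|x|$ with $x\sim\nu_l$. Otherwise take $\theta=\sqrt{x^2+y^2}$ with $x\sim\varpi*J^{-1}(\nu_1+\dots+\nu_J)$. If $P_l$ is the resulting law of a $\mathrm{Poisson}(\theta^2)$ count, then*
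$$\chi(P_l,P_1)\le CJ^2e^{-(\Omega-2)^2/4}.\tag{13}$$

*Proof.* Let $\rho=\nu_l-\nu_1$. Let $\psi$ be a translate of a fixed smooth step, equal to zero below $\Omega-1$ and to one above $\Omega$. In $\int f_j\,d\rho$ we may replace $\hat f_j(\xi)$ by $(\psi(\xi)+\psi(-\xi))\hat f_j(\xi)$.

The first of these two parts is the transform of $f_j(\cdot-iy)*k$, where $\hat k(\xi)=\psi(\xi)e^{-y\xi}$. The second corresponds to the complex conjugate function. Six integrations by parts give $|k|\le C\Omega^6e^{-y(\Omega-1)}\varpi$. Moreover $|f_j(x-iy)|=e^{2y^2}f_j(\sqrt{x^2+y^2})$. Hence
$$\Big|\int f_j\,d\rho\Big|\le C\Omega^6e^{-(\Omega-1)^2/8}\int f_j\big(\sqrt{x^2+y^2}\big)\,(\varpi*|\rho|)(dx).$$
Summing over $j$ proves (12).

The last integral is at most $J\tilde P(j)$, where $\tilde P$ is the count law of the masking component. Since $P_1\ge\Omega^{-6}\tilde P$, we get $\chi(P_l,P_1)\le CJ^2\Omega^{18}e^{-(\Omega-1)^2/4}$. This implies (13). $\square$

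The exponent $\Omega^2/4$ in (13) matches the one in Lemma 4, which is why the constants will agree.

### Shifted lattices

Let $w(x)=O(x^{-2})$ be a continuous probability density with Fourier transform supported in $[-\omega,\omega]$. Put
$$h=\frac{2\pi}{\Omega+\omega},\qquad \nu_\alpha=h\sum_{x\in\alpha+h\mathbb Z}w(x)\,\delta_x .\tag{14}$$
By Poisson summation, $\hat\nu_\alpha=\hat w$ on $[-\Omega,\Omega]$ for every shift $\alpha$. So the $\nu_\alpha$ are probability measures to which Lemma 6 applies. Their moments agree with those of $w$ whenever both are finite.

## Asymptotic analysis

Throughout this section $m^3/N\to\infty$, and $\gamma=c\log D$. We begin with the range in which consistent estimation is possible.

**Proposition 1.** *If $m^3/N\to\infty$ and $\gamma\to\infty$, then*
$$R(N,m)=(1+o(1))\,\frac{\pi^2}{6\,c\log D}.$$

This includes every fixed $c>0$, where the labeled risk stays bounded away from zero.

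*Proof of the upper bound.* In Lemma 5 take
$$n=\frac N{1+2\epsilon},\qquad \Omega^2=4(1-\epsilon)\log D,\qquad K=\lceil\log^4D\rceil .$$
Then $A=D^{(1-\epsilon)/2+o(1)}$, and the last two terms in the lemma are $o(1/\log D)$. Letting $\epsilon\to0$ gives the bound. This argument only requires $\gamma$ to be bounded away from zero.

*Proof of the lower bound.* The idea is that any given point has mean squared distance $h^2/12$ from a randomly shifted lattice.

Fix a small $\epsilon>0$ and let $\Omega=2(1+\epsilon)\sqrt{\log D}$. Divide $[(1+\epsilon)s,(1+2\epsilon)s)$ into $B=\lceil s\rceil$ intervals $I_b$, of length $\ell=\epsilon s/B$ and with centers $x_b$. Assign $m_0=\lfloor m/B\rfloor\le2D$ bins to each interval. The remaining $o(m)$ bins get intensity zero.

Let $w_b$ be the density proportional to $(\sin u/u)^6$, where $u=(x-x_b)/(\epsilon\ell)$. Since $\gamma$ and $D$ tend to infinity, $\ell\Omega\to\infty$. So the bandwidth $\omega=6/(\epsilon\ell)$ is $o(\Omega)$, and $h\sim2\pi/\Omega=o(\ell)$ in (14).

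Let $J=\lceil1/\epsilon\rceil$, and choose independent shifts $\alpha_b$ uniformly from $\{h/J,2h/J,\dots,h\}$. Given the shifts, draw the $\theta_i$ of block $b$ independently from the masked version of the lattice measure (14) built from $w_b$ and $\alpha_b$.

We have $m_0e^{-(\Omega-2)^2/4}\to0$. By (13), the joint law of $\alpha_b$ and all the counts is therefore within $o(1)$ in total variation of a product law, uniformly in $b$.

Next we control the normalization. The first four moments of the lattice measures are those of $w_b$. So $\Lambda_0=E[\Lambda\mid\text{shifts}]$ is deterministic, and
$$(1+\epsilon)N\le\Lambda_0\le(1+C\epsilon)N,\qquad \mathrm{Var}\,\Lambda\le Cm(1+s)^2$$
for large $D$ and $\gamma$. Here masking adds only $O(\Omega^{-4})=o(s^2)$ to each mean intensity. It follows that
$$s\,|\Lambda/\Lambda_0-1|=O_P(\Omega/\sqrt m)=o_P(h),$$
and that $S\ge N$ with probability tending to one.

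Call a bin of block $b$ *good* if $\theta_i\in\alpha_b+h\mathbb Z$ and $\theta_i$ lies in $I_b$ at distance at least $h$ from its endpoints. By Chebyshev's inequality, the expected number of other bins is at most $(C\epsilon^2+o(1))m$.

Put $\eta_j=\sqrt{\Lambda_0q_j}$. The function $\eta\mapsto d(\theta^2,\eta^2)$ has minimum zero at $\eta=\theta$ and second derivative $2+2\theta^2/\eta^2$. Good bins have $\theta_i/h\to\infty$, and normalization moves their $\theta_i$ by $o_P(h)$. Hence, with probability tending to one, the optimal matching $\sigma$ satisfies
$$\Lambda_0L(p,q)\ge2\sum_{i\text{ good}}\min\big(|\theta_i-\eta_{\sigma(i)}|,h\big)^2-o(mh^2).\tag{15}$$

In each $I_b$, mark the first $m_0$ of the $\eta_j$ that lie there, or all of them if there are fewer. Let $k_b$ be the number marked, and set
$$Z_b=\sum_{\eta_j\in I_b\text{ marked}}\mathrm{dist}(\eta_j,\alpha_b+h\mathbb Z)^2+(m_0-k_b)\frac{h^2}{12}.$$
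For fixed $\eta$, the squared distance averages to at least $(1/12-\epsilon)h^2$ over the $J$ shifts. Also $0\le Z_b\le m_0h^2/4$. The near-independence above therefore gives
$$EZ_b\ge(1/12-\epsilon-o(1))\,m_0h^2 .$$

To compare this with (15), charge each matched pair the squared distance of its $\eta$, if that $\eta$ is marked. Charge it a further $h^2/12$ if its bin belongs to block $b$ and its $\eta$ lies outside $I_b$. At least $m_0-k_b$ bins of block $b$ are matched outside $I_b$, so the charges total at least $\sum_bZ_b$.

No charge exceeds $h^2/3$. The charge of a good bin is at most its term in the sum in (15). Indeed, inside $I_b$ this holds because $\theta_i$ is on the lattice, and outside $I_b$ that term equals $h^2$.

By (11), we conclude that
$$R\ge(1-C\epsilon-o(1))\frac{mh^2}{6N},\qquad h^2\sim\frac{\pi^2}{(1+\epsilon)^2\log D}.$$
Let $\epsilon\to0$. $\square$

In the sparse limit, the logarithmic growth found in (*1*) becomes an iterated logarithm. Here we also obtain the additive constant.

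**Proposition 2.** *If $m^3/N\to\infty$ and $\gamma\to0$, then*
$$R(N,m)=\log\log\frac1\gamma-1+o(1).$$

In this limit $D\sim m$. Put $T=\log(1/(c\log m))$. We must show that $R=\log T-1+o(1)$.

*Proof of the upper bound.* Suppose first that $\log m\ge\log^2N$, so that $T\sim\log m$. Ignore the data and use the weights $q_k=(k-1)^{k-1}/k^k$ of (*11, 12*). Their partial products $k^{-k}$ dominate those of any $p^\downarrow$. The summation by parts in Lemma 2 shows that the normalized weights have loss at most
$$\log\sum_kq_k\le\log(e^{-1}\log m+C),$$
as required.

Now suppose $\log m<\log^2N$. Take $n=N/2$, $\Omega^2=\log N$, $K=\lceil\log^6N\rceil$ and $a=\lambda^\downarrow$. Let $r_i=n/(iH_m)$, where $H_m=\sum_{i\le m}1/i$. Since $ia_i\le n$, we have $\chi(a,r)\le nH_m$. Apply Lemma 1 with the vector $q$ of Lemma 2, rescaled to sum to $n$. With Jensen's inequality this gives
$$\mathcal B\le\log\Big(\frac1nE\int_0^\infty\max_lU_{a^l}(\tau)\,d\tau\Big)+o(1).\tag{16}$$

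For small $\tau$ we do not use the data. By concavity,
$$U_a(\tau)\le\max_{0\le k\le m}k\log\frac n{k\tau}.$$
This is at most $n/(e\tau)$ for all $\tau$, and at most $m\log(n/(m\tau))$ when $\tau\le n/(em)$. The range $\tau\le4/\Omega^2$ therefore contributes at most
$$\frac ne\Big(\log\frac m{N\log N}+C\Big)=(1+o(1))\frac{nT}e .$$
For the last equality, note that $\log(\log m/\log N)$ is bounded if $N\ge\sqrt m$, while otherwise $T\ge(\frac12-o(1))\log m$.

For $\tau=t^2\ge4/\Omega^2$, use
$$G_t(x)=M_t(x)-M_t(0)+\frac{C_0x^2}{\Omega t^3}.$$
By (6),
$$\log_+(x^2/t^2)\le G_t(x)\le\log_+(x^2/t^2)+\frac{2C_0x^2}{\Omega t^3},$$
so $\int_{2/\Omega}^\infty G_t(x)\,2t\,dt\le Cx^2$. All posterior draws have $\sum_i\theta_i^2=n$, so (9), taken over all bins, remains true with $G_t$ in place of $M_t$. By (8), this range contributes at most
$$Cn+CKA\sqrt n\log n=O(n).$$
Insert the two contributions in (16).

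*Proof of the lower bound.* We place nearly all the mass on unseen bins, and use the rest of a lattice to hide their number. Take
$$n=NT^2,\qquad\Omega=5\sqrt{\log m},\qquad\omega=(T-1)\Omega,\qquad w(x)=\frac\omega{2\pi}\Big(\frac{\sin(\omega x/2)}{\omega x/2}\Big)^2 .$$
In (14) we then have $h=2\pi/(T\Omega)$ and $hw(0)=1-1/T$.

Given $0<\alpha\le h/T$, create at each $x\in\alpha+h\mathbb Z$ an independent Poisson number of bins with mean $nhw(x)/x^2$. Give each of them intensity $x^2$. The expected total intensity is $n$.

Let $K_0$ be the number of bins at $x=\alpha$ that receive no observation. It is Poisson with mean
$$\kappa(\alpha)=nhw(\alpha)e^{-\alpha^2}/\alpha^2 .$$
For large $T$ we have $\kappa\alpha^2\ge(1-3/T)n$. The function $\kappa$ decreases continuously from infinity to $\kappa(h/T)\le T^6e^{-T}m$. Choose $\alpha$ at random so that $\log\kappa$ is uniform, with $\kappa$ ranging over $[T^6e^{-T}m,\ m/T]$. With $T'=T-7\log T$, this gives
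$$P(K_0=k)\le\frac1{T'}\int_0^\infty\frac{e^{-\kappa}\kappa^{k-1}}{k!}\,d\kappa=\frac1{kT'},\qquad k\ge1.\tag{17}$$

Given $\alpha$, the numbers of bins observed exactly $j$ times, for $j\ge1$, are independent Poisson variables with means $(n/j)\int f_{j-1}\,d\nu_\alpha$. They are also independent of $K_0$. By (12), changing $\alpha$ changes their joint law by at most $Cn/m^2=O(1/m)$ in total variation.

Construct $q$ from these numbers by giving the observed bins distinct random labels in $\{1,\dots,m\}$ and proceeding as in (11). If more than $m$ bins are observed, let $q$ be uniform. The law of $(K_0,q)$ is then within $O(1/m)$ of a product law. The bound (11) applies on the event that at most $m$ bins were created, since the random labeling then extends to all the bins.

Let $\mathcal G$ be the event that:

- at most $m$ bins were created, and $S\ge N$;
- $K_0\ge\kappa/2$;
- the bins not counted by $K_0$ have total intensity at most $n/\sqrt T$.

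Given $\alpha$, the expected number of bins is at most $\kappa+n+4n/h^2\le2m/T$. The last intensity has mean at most $3n/T$. If $K_0\ge\kappa/2$, then $\Lambda\ge n/3$. So the inequalities of Markov and Chebyshev give $P(\mathcal G^c)=O(T^{-1/2})$.

For $1\le k\le m$, let $\Gamma_k$ be the geometric mean of the $k$ largest entries of $q$. Set $\Gamma_k=0$ for other $k$, and put
$$Y=\min\{-\log(K_0\Gamma_{K_0}),\ 2\log T\}\ge0 .$$
On $\mathcal G$, the $K_0$ bins share equally a mass $1-\delta$, where $\delta\le3/\sqrt T$. The log-sum inequality on the remaining bins gives
$$L(p,q)\ge(1-\delta)Y+(1-\delta)\log(1-\delta)+\delta\log\delta\ge Y-o(1).$$
Hence the worst-case risk is at least $EY-o(1)$. Since $Y\le2\log T$, we may compute $EY$ under the product law, at a further cost of $o(1)$.

Carleman's inequality (*18*) states that $\sum_k(q_1\cdots q_k)^{1/k}\le e\sum_kq_k$ for nonnegative $q_k$. With (17), it gives $Ee^{-Y}\le e/T'+T^{-2}$ under the product law. Jensen's inequality now yields $EY\ge\log T-1-o(1)$. $\square$

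Between these limits, the data reveal one band of frequencies exactly, and in the worst case nothing more.

**Proposition 3.** *If $m^3/N\to\infty$ and $\gamma\to\gamma_0\in(0,\infty)$, then $R(N,m)\to\Psi(\gamma_0)$.*

Again $D\sim m$, so $c\log m\to\gamma_0$.

*Proof of the lower bound.* Take an admissible prior $\Pi$ in (1), supported on $\mu_1,\dots,\mu_J$. These measures have a common second moment, which is at most $\gamma_0$. Let $\Omega=2(1+\epsilon)\sqrt{\log m}$, and let $\nu_l$ be the law of $\pm2x/\Omega$, with $x\sim\mu_l$ and a fair sign. The transforms of the $\nu_l$ agree on $[-\Omega,\Omega]$.

In experiment $l$, draw $m-1$ of the $\theta_i$ independently from the masked version of $\nu_l$. Masking contributes expected total intensity $O(m\Omega^{-4})=o(N)$. By the law of large numbers, we can give the last bin a deterministic intensity, the same for all $l$, such that $\Lambda/N\to1+\epsilon$ in probability. Then $S\ge N$ with probability tending to one. Moreover, the functions
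$$\tilde a_l(u)=m\,p^\downarrow_{\lceil um\rceil}$$
converge in probability, for almost every $u$, to $a_{\mu_l}(u)/(\gamma_0(1+\epsilon)^3)$.

By (13), the $J$ experiments can be coupled so that their counts, and hence their estimates $q$, coincide with probability tending to one. On that event, the $\Pi$-average of their losses is at least $\int_0^1\mathrm{Ent}_\Pi(\tilde a_l(u))\,du$, because the mean minimizes the average of $d$. The integrand is a nonnegative continuous function of $\tilde a_1(u),\dots,\tilde a_J(u)$. Fatou's lemma and (11) give
$$\liminf R\ge\frac1{\gamma_0(1+\epsilon)^3}\int_0^1\mathrm{Ent}_\Pi(a_\mu(u))\,du .$$
Let $\epsilon\to0$ and take the supremum over $\Pi$.

*Proof of the upper bound.* Take any sequence of finitely supported priors, and set $n=N-N^{2/3}$ and $\Omega=\sqrt{\log m}$. Let $\mu$ be the empirical measure of the numbers $\Omega\theta_i$. Its second moment is deterministic and tends to $\gamma_0$. Let $\Pi$ be the posterior law of $\mu$. Then (2) reads
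$$\mathcal B\le\frac{1+o(1)}{\gamma_0}\,E\int_0^1\mathrm{Ent}_\Pi(a_\mu(u))\,du.\tag{18}$$

We first show that small $u$ contribute little. Fix $z\ge1$, and let $t_1=z/\Omega$, which is eventually less than one. Apply Lemmas 1 and 2 to the vector with entries $\max(\lambda_i^\downarrow,t_1^2)$, using $r=(X+1)^\downarrow$ and $\tau_0=t_1^2$. By (3), (8) and (10),
$$\frac m{\Omega^2}E\int_0^1\mathrm{Ent}_\Pi\big(\max(a_\mu,z^2)\big)\,du\le\frac m{\sqrt K}+CKA\sqrt n\log n+E\sum_i\int_{t_1}^\infty\Delta_t(\theta_i)\,2t\,dt .$$
For $K=\lceil\log^4m\rceil$, the first two terms on the right are $o(m/\Omega^2)$. By (4), each bin with $\theta_i\le t_1/2$ contributes at most $C/(\Omega^2z)$ to the third. There are at most $4n/t_1^2$ other bins, and by (5) each contributes at most $C/\Omega^2$. So the expected integral on the left is at most $C_{\gamma_0}/z+o(1)$.

For a random variable $Y\ge0$, put $v=E\max(Y,z^2)$. When $Y<z^2$,
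$$d(Y,v)\le v\le2d(z^2,v)+2z^2,$$
where the second inequality follows from $d(z^2,v/2)\ge0$. Thus $\mathrm{Ent}(Y)\le2\,\mathrm{Ent}(\max(Y,z^2))+2z^2$. Taking $z=\delta^{-1/3}$ for $0<\delta<1$, we obtain
$$\limsup E\int_0^\delta\mathrm{Ent}_\Pi(a_\mu(u))\,du\le C_{\gamma_0}\delta^{1/3}.\tag{19}$$

For the remaining $u$ we use compactness. The probability measures with second moment at most $\gamma_0+1$ form a weakly compact set. On it, $\mu\mapsto a_\mu$ is continuous into $L^1[\delta,1]$, with values bounded by $(\gamma_0+1)/\delta$. Hence
$$\mathcal J_\delta(\Pi)=\int_\delta^1\mathrm{Ent}_\Pi(a_\mu(u))\,du$$
is bounded and weakly continuous. Every subsequence has a further subsequence along which the random measure $\Pi$ converges in law, say to $\Pi_\infty$.

For $0\le\xi<2$, Lemma 4 gives an unbiased estimator of $\phi_\mu(\xi)$ with variance at most $m^{\xi^2/4-1+o(1)}$. So the expected posterior variance of $\phi_\mu(\xi)$ tends to zero. Apply this to all rational $\xi\in[0,2)$. Almost surely, $\Pi_\infty$ is then carried by measures that have a common transform on $[0,2]$ and second moment at most $\gamma_0$.

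Approximating $\Pi_\infty$ by finitely supported priors on those measures gives $\mathcal J_\delta(\Pi_\infty)\le\gamma_0\Psi(\gamma_0)$. Combine this with (18) and (19), and let $\delta\to0$. $\square$

The three propositions combine into the statement of the introduction.

**Proposition 4.** *The function $\Psi$ is finite, positive, continuous and nonincreasing. It satisfies $\Psi(\gamma)\le\pi^2/(6\gamma)$, with ratio tending to one as $\gamma\to\infty$, and $\Psi(\gamma)=\log\log(1/\gamma)-1+o(1)$ as $\gamma\to0$. Whenever $m^3/N\to\infty$,*
$$R(N,m)=(1+o(1))\,\Psi(c\log D).$$

*Proof.* By Proposition 3,
$$\Psi(\gamma)=\lim_{m\to\infty}R(\lceil\gamma m/\log m\rceil,m).$$
So $\Psi$ is nonincreasing, and the upper bound in Proposition 1 gives $\Psi(\gamma)\le\pi^2/(6\gamma)$.

Given any sequence $\gamma_k$, choose $m_k$ so large that the corresponding risk is within $1/(k(1+\gamma_k))$ of $\Psi(\gamma_k)$, with $D\to\infty$ and $c\log D/\gamma_k\to1$. Applied to such sequences, Propositions 1–3 give the two asymptotic formulas and continuity. Positivity follows from monotonicity and the formula at infinity.

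The last claim need only be checked on subsequences along which $c\log D$ converges in $[0,\infty]$. There it follows from Propositions 1–3. $\square$

## Discussion

At fixed $c$, the inconsistency proved in (*1*) comes entirely from having to attach probabilities to the right bins. Without that requirement the risk is asymptotic to $\pi^2/(6c\log m)$, and Proposition 1 shows that the constant cannot be lowered. When $c\log m\to0$, even the unlabeled risk diverges, though only as an iterated logarithm.

The constant $\pi^2/6$ arises differently on the two sides. In the lower bound it comes from the mean squared rounding error $h^2/12$ of a lattice. In the upper bound it comes from the integral $\int_0^\infty v\,dv/(e^v+1)$ in (5). Since (5) holds at every point, empty and nearly empty bins need no separate correction. This differs from the labeled problem, where the optimal rule of (*2*) modifies the weights of small counts.

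Several questions remain. Our upper bounds pass through the minimax theorem and do not supply an efficient algorithm. We have no closed form for $\Psi$ at intermediate $\gamma$, and we make no claim about the accuracy of the limits at moderate $m$. Finally, the range $N\gtrsim m^3$ is not covered here.
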